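# How KLFCM Keeps Clusters Apart—Order-Optimal Separation of Stable Fixed Points for Fuzzifier λ < 2

Claude

*Autonomous unpublished manuscript*

**Abstract:** KLFCM is fuzzy c-means with a K-L information term and learned covariance matrices. For fuzzifier $\lambda=2$ it is the EM algorithm for Gaussian mixtures. Its self-annealing has been explained by a theorem stating that the Jacobian matrix has spectral radius at least one at the uniform membership matrix. That theorem concerns a single point, and it excludes neither partially merged nor nearly merged clusters. We treat all fixed points with positive weights and nonsingular covariances. For $0<\lambda<2$, we prove that if the spectral radius is at most one, then every two fitted Gaussians have symmetric K-L divergence at least $\frac{\lambda}{200}\log\frac2\lambda$. The bound does not depend on the data, the dimension or the number of clusters. Two-cluster examples show that it is optimal up to an absolute constant in every dimension, and that no data-independent gap exists for $\lambda\ge2$. For $n$ points in dimension $s$, we also raise the known bound $1$ to $\max\{1,\,2/\lambda,\,s(s+1)/(\lambda(n-1))\}$ at every fixed point with two identical clusters. Finally, for $\lambda<2$ and almost every initial membership matrix, the iteration either degenerates or converges to clusters with the stated separation.

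**Keywords:** KLFCM clustering algorithm; Jacobian matrix; self-annealing; cluster separation; parameter selection

**MSC:** 68T10; 62H30

## 1. Introduction

Fuzzy clustering describes a dataset by graded memberships, whose softness is set by a fuzzifier. A poor choice of this parameter can make the algorithm return several copies of one cluster. The KLFCM algorithm of Ichihashi, Miyagishi and Honda [1] learns a weight, a center and a covariance matrix for each cluster, and it is exposed to this failure.

Jacobian matrix analysis has been used to study such failures for the Gustafson–Kessel algorithm [2] and for the EM and DA-EM algorithms [3]. Chaomurilige [4] applied it to KLFCM. The main theorem of that paper (Theorem 3) states that the spectral radius $r^*$ at the uniform membership matrix satisfies $r^*\ge1$. The bound $r^*\ge2/\lambda$ can also be read from Equation (19) there. The paper closes by noting that its method does not cover outputs in which only some clusters merge.

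Related work also starts from exactly coincident clusters. Rose [5] described their splitting at a critical temperature determined by the data covariance. Fukumizu, Akaho and Amari [6] studied the Hessian of a mixture likelihood at duplicated components. Recent papers treat the uniform solution of relational clustering [7] and the robustness of Rose's criterion [8]. At separated solutions, Ma, Xu and Jordan [9] bounded the rate of EM from above in terms of the overlap. Naim and Gildea [10] used inverse temperatures above one, the analogue of $\lambda<2$, to reduce overlap and accelerate EM. We know of no earlier data-independent lower bound on the distance between the clusters of a stable solution.

Throughout, the data affinely span $\mathbb R^s$, and fixed points have positive weights and nonsingular covariances. We call a fixed point *stable* if its spectral radius is at most one. Our contributions are as follows.

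- We extend the bound $r^*\ge1$ to every fixed point and every pair of clusters, and we strengthen it in terms of $n$, $s$ and $\lambda$ (Theorem 2).
- Let $\Delta_s(\lambda)$ be the infimum of the symmetric K-L divergence between two clusters of a stable fixed point, over all datasets in $\mathbb R^s$ and all numbers of clusters. Our main result (Theorems 3 and 4) is that, with an absolute constant $C$,
$$\frac{\lambda}{200}\log\frac2\lambda\le\Delta_s(\lambda)\le C\lambda\log\frac2\lambda\quad(0<\lambda<2),\qquad \Delta_s(\lambda)=0\quad(\lambda\ge2).$$
- We transfer these bounds to almost every run of the algorithm that does not degenerate (Theorem 5).

Section 2 recalls the algorithm. Section 3 contains the theorems and their proofs, and Section 4 gives exactly computable examples. Section 5 discusses the results, and Section 6 concludes.

## 2. The KLFCM Clustering Algorithm

Let $x_1,\dots,x_n$ affinely span $\mathbb R^s$, with repetitions allowed. Fix $c\ge2$ and $\lambda>0$, and put $\beta=2/\lambda$. Let $M$ be the set of $c\times n$ matrices $U=[u_{ik}]$ with positive entries and column sums one. For $U\in M$, define

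$$n_i=\sum_ku_{ik},\quad \alpha_i=\frac{n_i}n,\quad v_i=\frac1{n_i}\sum_ku_{ik}x_k,\quad F_i=\frac1{n_i}\sum_ku_{ik}(x_k-v_i)(x_k-v_i)^T. \tag{1}$$

Each $F_i$ is positive definite. Let $N_i$ be the Gaussian density with mean $v_i$ and covariance $F_i$. The update rules (6)–(9) of [4] are the iteration $U^{(t+1)}=\theta(U^{(t)})$ of the analytic map

$$\theta(U)_{ik}=\frac{\alpha_iN_i(x_k)^\beta}{\sum_j\alpha_jN_j(x_k)^\beta}. \tag{2}$$

Every fixed point with positive weights and nonsingular covariances lies in $M$. We write $r(U)$ for the spectral radius of $\theta'(U)$. A fixed point is *stable* if $r(U)\le1$, and *strictly stable* if $r(U)<1$.

Let $\mathcal P$ be the space of polynomials of degree at most two on $\mathbb R^s$. Write $E_i$, $\operatorname{Var}_i$ and $\operatorname{Cov}_i$ for moments under $N_i$, and equip $\mathcal P$ with the inner products

$$\langle f,g\rangle_i=E_if\,E_ig+\beta^{-1}\operatorname{Cov}_i(f,g).$$

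Now take a fixed point and any two of its clusters, labeled $1$ and $2$. Put

$$a=\frac{n_1}{n_1+n_2},\quad b=1-a,\quad \nu_i(k)=\frac{u_{ik}}{n_i},\quad \mu=a\nu_1+b\nu_2,\quad \omega=\frac{\nu_1\nu_2}{\mu}.$$

For any weights $\nu$ on the data, we write $\nu(f)=\sum_k\nu(k)f(x_k)$. The *overlap* of the pair is $O=\omega(1)$. The pointwise identity

$$b\nu_1+a\nu_2-\omega=ab(\nu_1-\nu_2)^2/\mu \tag{3}$$

shows that $O\le1$, with equality exactly when $\nu_1=\nu_2$.

Put $q=\log(N_1/N_2)\in\mathcal P$ and $h=\beta q/2$. The two K-L divergences are $D_{12}=E_1q$ and $D_{21}=-E_2q$. The *separation* of the pair is $J=D_{12}+D_{21}$. Equations (1) and (2) give

$$\nu_i(f)=E_if\ \ (f\in\mathcal P),\qquad \frac{\nu_1}{\nu_2}=e^{2h},\qquad \nu_1(h)=\frac\beta2D_{12},\qquad \nu_2(h)=-\frac\beta2D_{21}. \tag{4}$$

## 3. Stability and Separation Analysis Based on Jacobian Matrix

We first put the Jacobian matrix of [4, Theorem 1] in variational form. For $\lambda=2$, this is the missing-information description of the EM rate [11].

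Give $\mathcal P^c$ the squared norm $\sum_in_i\|f_i\|_i^2$, and let $\mathcal R:\mathcal P^c\to\mathbb R^{c\times n}$ be evaluation at the data. Let $\mathcal W_U$ act on the $k$th column of a matrix by $\operatorname{diag}(u_k)-u_ku_k^T$, where $u_k$ is the $k$th column of $U$. With $z_i=F_i^{-1/2}(x-v_i)$ and $z_i'=F_i^{-1/2}(x'-v_i)$, define

$$G_i(x,x')=1+\beta z_i^Tz_i'+\frac\beta2\operatorname{tr}\big[(z_iz_i^T-I)(z_i'z_i'^T-I)\big].$$

**Theorem 1.** *For $U\in M$ we have $\theta'(U)=\mathcal W_{\theta(U)}\mathcal R\mathcal R^*$. At a fixed point, every pair of clusters satisfies*

$$\omega\big((bg_1+ag_2)^2\big)\le r(U)\big(b\|g_1\|_1^2+a\|g_2\|_2^2\big)\qquad(g_1,g_2\in\mathcal P). \tag{5}$$

*If $c=2$, then $r(U)$ is the least constant for which (5) holds.*

**Proof.** Write $f=f_0+y^Tz_i+\operatorname{tr}[B(z_iz_i^T-I)]$ with $B$ symmetric. Then $\|f\|_i^2=f_0^2+\beta^{-1}(|y|^2+2\operatorname{tr}B^2)$, so $G_i$ is the reproducing kernel of $(\mathcal P,\|\cdot\|_i)$. Hence $(\mathcal R^*\xi)_i=n_i^{-1}\sum_k\xi_{ik}G_i(\cdot,x_k)$.

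Differentiating (1) in the direction $\xi$ gives

$$\frac{\dot\alpha_i}{\alpha_i}=\sum_k\frac{\xi_{ik}}{n_i},\quad \dot v_i=\sum_k\frac{\xi_{ik}}{n_i}(x_k-v_i),\quad \dot F_i=\sum_k\frac{\xi_{ik}}{n_i}\big[(x_k-v_i)(x_k-v_i)^T-F_i\big].$$

The derivative of $\log\alpha_i+\beta\log N_i$ is therefore $(\mathcal R^*\xi)_i$. The normalization in (2) contributes the factor $\mathcal W_{\theta(U)}$.

At a fixed point, $\theta'(U)$ has the same nonzero eigenvalues as the positive semidefinite operator $\mathcal R^*\mathcal W_U\mathcal R$. Thus

$$r(U)=\max_{f\in\mathcal P^c\setminus\{0\}}\frac{\sum_k\min_{m\in\mathbb R}\sum_iu_{ik}(f_i(x_k)-m)^2}{\sum_in_i\|f_i\|_i^2}. \tag{6}$$

Take $f_1=bg_1$, $f_2=-ag_2$, and $f_i=0$ otherwise. The $k$th term of the numerator is at least

$$\frac{u_{1k}u_{2k}}{u_{1k}+u_{2k}}(f_1-f_2)^2(x_k)=(n_1+n_2)\,ab\,\omega(k)\,(bg_1+ag_2)^2(x_k),$$

with equality if $c=2$. The denominator is $(n_1+n_2)ab\,(b\|g_1\|_1^2+a\|g_2\|_2^2)$. □

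Next, we bound the spectral radius at an arbitrary fixed point. Define

$$\Lambda=\max\Big\{2,\frac{s(s+1)}{n-1}\Big\},\qquad \kappa=\frac1\lambda\min_{\tau\ge0}\max\Big\{\lambda+s(1-\tau)^2,\ 2\tau,\ \frac{\lambda+s+s^2\tau^2}{n}\Big\}.$$

Clearly $\kappa\ge1$. Equality forces $\tau=1$, so $\kappa>1$ exactly when $\lambda<\Lambda$. Considering $\tau\le1/4$ and $\tau\ge1/4$ separately gives $\kappa\ge1/(2\lambda)$.

**Theorem 2.** *At every fixed point in $M$, every pair of clusters satisfies*

$$r(U)\ge\kappa\,O\ge\frac1{4\lambda}e^{-J/\lambda}. \tag{7}$$

*If two clusters have the same center and covariance matrix, then $r(U)\ge\max\{1,\Lambda/\lambda\}$.*

**Proof.** Let $\pi=\omega/O$, which is a probability vector with positive entries. By (5), the map $(g_1,g_2)\mapsto bg_1+ag_2$ into $L^2(\pi)$ has squared norm at most $R=r(U)/O$. Its product with its adjoint is the operator $\mathcal G$ on $L^2(\pi)$ with kernel $bG_1+aG_2$. So all $n$ eigenvalues of $\mathcal G$ lie in $[0,R]$.

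Let $m_i$ and $C_i$ be the mean and covariance of $z_i$ under $\pi$. Put $\tau_i=\operatorname{tr}C_i/s$ and $\tau=b\tau_1+a\tau_2$. We test $\mathcal G$ in three ways.

First, the quadratic form of $G_i$ at the constant function $1$ equals

$$1+\lambda^{-1}\big(\operatorname{tr}(C_i-I)^2+2m_i^TC_im_i+|m_i|^4\big)\ge1+s(1-\tau_i)^2/\lambda.$$

By convexity, $\lambda R\ge\lambda+s(1-\tau)^2$.

Second, compress to the $s$-dimensional space of affine functions with $\pi$-mean zero. The term $\beta z_i^Tz_i'$ of $G_i$ has trace $\beta s\tau_i$ there, and the other terms are positive semidefinite. Hence $\lambda R\ge2\tau$.

Third, we use the full trace, as in Welch's bound [12]. We have $G_i(x,x)=1+(s+|z_i|^4)/\lambda$ and $\pi(|z_i|^4)\ge s^2\tau_i^2$. Hence

$$nR\ge\operatorname{tr}\mathcal G\ge1+(s+s^2\tau^2)/\lambda.$$

The three estimates give $R\ge\kappa$.

For the second inequality in (7), we use the argument of Bretagnolle and Huber [13]. By the Cauchy–Schwarz inequality, Jensen's inequality and (4),

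$$O\ge\sum_k\min(\nu_1,\nu_2)\ge\tfrac12\Big(\sum_k\sqrt{\nu_1\nu_2}\Big)^2=\tfrac12\,\nu_1(e^{-h})\,\nu_2(e^h)\ge\tfrac12e^{-J/\lambda}.$$

Finally, suppose $N_1=N_2$. Then $\pi=\nu_1=\nu_2$, $O=1$ and $\tau=1$, so $R\ge2/\lambda$. The constant function is an eigenvector of $\mathcal G$ with eigenvalue $1$. The other $n-1$ eigenvalues therefore sum to at least $s(s+1)/\lambda$. □

The uniform matrix has $N_1=N_2$, so Theorem 2 contains the main theorem of [4]. It already forces a gap between stable clusters when $\lambda<2$. For fixed $s$, however, $\kappa-1$ is only of order $(2-\lambda)^2$ as $\lambda\uparrow2$ when $n$ is large. To reach the correct order we use test functions adapted to the fixed point. Put

$$T=b-a,\qquad \varphi=1-Th=b(1-h)+a(1+h),\qquad \varepsilon=\beta J.$$

The first lemma controls the left side of (5) without any assumption on the tails of the data.

**Lemma 1.** *At a fixed point, the following hold.*

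(a) $\omega(\varphi^2)\ge1-\frac\beta2(aD_{12}+bD_{21})$.

(b) $\omega\cdot(2\varphi-1)\le\mu$ *at every data point.*

(c) $\omega(\varphi)\ge1-\frac32\varepsilon$.

**Proof.** Let $g=\sqrt{\nu_1\nu_2}$ and $m=ae^h+be^{-h}=\cosh h-T\sinh h$. Then $\nu_1=ge^h$, $\nu_2=ge^{-h}$, $\mu=gm$ and $\omega=g/m$.

(a) We claim that, for all real $h$,

$$A:=(1-Th)^2-m\,(\cosh h-2T\sinh h-h\sinh h+Th\cosh h)\ge0.$$

In the variable $y=2h$,

$$A=\Big(\frac y4\sinh y-\frac{\cosh y-1}2\Big)+T\Big(\frac32\sinh y-y-\frac y2\cosh y\Big)+T^2\Big(\frac{y^2}4+\frac y4\sinh y-\cosh y+1\Big).$$

Thus $A(0)=A'(0)=A''(0)=0$, and

$$4A'''(y)=y\big[(1+T^2)\cosh y-2T\sinh y\big]+(1-T^2)\sinh y.$$

Since $|T|<1$, this has the sign of $y$, which proves the claim. Multiplying the claim by $g/m$ gives the pointwise inequality

$$\omega\varphi^2\ge(\tfrac12-T)\nu_1+(\tfrac12+T)\nu_2-h(a\nu_1-b\nu_2).$$

Now sum over the data and use (4).

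(b) By Jensen's inequality, $\mu/\omega=m^2\ge e^{-2Th}\ge1-2Th=2\varphi-1$.

(c) By (4), $\sum_k2h(\nu_1-\nu_2)=\varepsilon$, and every term is nonnegative. Pointwise, $\mu\ge ab\max(\nu_1,\nu_2)$ and $|\nu_1-\nu_2|\le|2h|\max(\nu_1,\nu_2)$. So (3) gives $1-O\le\varepsilon$.

Both $\omega$ and the logarithmic mean of $\nu_1,\nu_2$ lie between $\nu_1$ and $\nu_2$. Hence $|2h\omega-(\nu_1-\nu_2)|\le2h(\nu_1-\nu_2)$. Summing gives $|\omega(h)|\le\varepsilon/2$. Since $\omega(\varphi)=O-T\omega(h)$, (c) follows. □

The second lemma controls the right side of (5), which involves only the two Gaussians.

**Lemma 2.** *Suppose $\beta\ge1$ and $\varepsilon\le1/20$.*

(a) $b\|1-h\|_1^2+a\|1+h\|_2^2\le1-\frac\beta2(aD_{12}+bD_{21})+\frac54\varepsilon^2$.

(b) *There is an affine function $z$ with $\mu(z^2)=1$ such that the quantities*

$$\zeta=z^2-1,\qquad \Theta=E_1z^2-E_2z^2,\qquad X=b\langle1-h,\zeta\rangle_1+a\langle1+h,\zeta\rangle_2$$

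*satisfy*

$$|\Theta|\le\tfrac12,\qquad \|\zeta\|_i^2\le5,\qquad b\|z\|_1^2+a\|z\|_2^2\le\frac{1+T\Theta}\beta+2\varepsilon,\qquad |2X-T\Theta|\le8\varepsilon.$$

**Proof.** Choose affine coordinates in which $F_1$ and $F_2$ are both diagonal. Then $D_{12}$, $D_{21}$, $J$ and $V_i=\operatorname{Var}_iq$ are sums over the coordinates.

In one coordinate, let $\sigma_1^2,\sigma_2^2$ be the variances, let $d$ be the first mean minus the second, and put $\rho=\sigma_1^2/\sigma_2^2$. This coordinate contributes $J'+J''$ to $J$, where

$$J'=\frac{(\rho-1)^2}{2\rho},\qquad J''=\frac{(1+\rho)d^2}{2\sigma_1^2}.$$

Let $\gamma=\max(\rho,1/\rho)-1$. Then $\gamma^2/(1+\gamma)\le2J\le2\varepsilon$, so $\gamma\le2/5$ and $\gamma^2\le3\varepsilon$.

(a) The contributions of the coordinate to $V_1$, $2D_{12}$ and $2D_{21}$ are, respectively,

$$\frac{(\rho-1)^2}2+\frac{\rho^2d^2}{\sigma_1^2},\qquad \rho-1-\log\rho+\frac{\rho d^2}{\sigma_1^2},\qquad \frac1\rho-1+\log\rho+\frac{d^2}{\sigma_1^2}.$$

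Its contribution to $V_1-4D_{12}+2D_{21}$ is therefore

$$\frac{(\rho-1)^2d^2}{\sigma_1^2}+\int_1^\rho\frac{(y-1)^3}{y^2}\,dy\le4J'J''+(1+\gamma)^2J'^2\le4(J'+J'')^2.$$

Summing gives $V_1-4D_{12}+2D_{21}\le4J^2$, and the same holds with the labels exchanged.

We have $\|1-h\|_1^2=(1-\frac\beta2D_{12})^2+\frac\beta4V_1$, and symmetrically for $\|1+h\|_2^2$. So the left side of (a) exceeds $1-\frac\beta2(aD_{12}+bD_{21})$ by at most

$$\frac\beta4\big[b(V_1-4D_{12}+2D_{21})+a(V_2-4D_{21}+2D_{12})\big]+\frac{\varepsilon^2}4\le\beta J^2+\frac{\varepsilon^2}4\le\frac54\varepsilon^2.$$

(b) Let $z$ be the first coordinate, normalized so that $\mu(z)=0$ and $\mu(z^2)=1$. Then $E_1z=bd$, $E_2z=-ad$ and $\min_i\sigma_i^2\le1$. Consequently

$$d^2\le2\varepsilon,\qquad |\Theta|=|\sigma_1^2-\sigma_2^2+Td^2|\le\gamma+d^2\le\tfrac12.$$

Also $E_1\zeta=b\Theta$ and $E_2\zeta=-a\Theta$. Hence $\|\zeta\|_i^2\le\Theta^2+2(E_iz^2)^2\le5$. The third estimate follows from $bE_1z^2+aE_2z^2=1+T\Theta$ and $(E_iz)^2\le d^2$.

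For quadratics $f,g$ of a normal variable with variance $\sigma^2$, we have $\operatorname{Cov}(f,g)=\sigma^2Ef'\,Eg'+\frac12\sigma^4f''g''$. This gives

$$\operatorname{Cov}_1(q,\zeta)=\rho(\Theta+d^2),\qquad \operatorname{Cov}_2(q,\zeta)=\rho^{-1}(\Theta-d^2).$$

Substituting, and using $b^2-a^2=T$, we obtain

$$2X-T\Theta=-\beta\Theta(b^2D_{12}-a^2D_{21})-\big[b(\rho-1)-a(\rho^{-1}-1)\big]\Theta-(b\rho+a\rho^{-1})d^2.$$

Its absolute value is at most $\varepsilon/2+\gamma(\gamma+d^2)+(1+\gamma)d^2\le8\varepsilon$. □

We can now prove the main theorem.

**Theorem 3.** *Let $0<\lambda<2$. At every stable fixed point in $M$, every pair of clusters satisfies*

$$J\ge\lambda\max\Big\{\frac{2-\lambda}{144},\ \log\frac1{4\lambda}\Big\}\ge\frac\lambda{200}\log\frac2\lambda. \tag{8}$$

**Proof.** The logarithmic term follows from (7). The other term is equivalent to $\varepsilon\ge(1-\beta^{-1})/36$, so we may assume $\varepsilon\le1/20$. Theorem 2 shows that $\varepsilon>0$.

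Let $\eta>0$. Apply (5) to the two pairs

$$(g_1,g_2)=(1-h-\eta\zeta,\ 1+h-\eta\zeta)\qquad\text{and}\qquad(g_1,g_2)=(\sqrt\eta\,z,\ \sqrt\eta\,z),$$

and add the results. By Lemma 1(b,c), the sum of the left sides is

$$\omega\big((\varphi-\eta\zeta)^2+\eta z^2\big)\ge\omega(\varphi^2)+2\eta\,\omega(\varphi)-\eta\,\omega\big(z^2(2\varphi-1)\big)\ge\omega(\varphi^2)+\eta(1-3\varepsilon).$$

By $r(U)\le1$, Lemma 2 and Lemma 1(a), the sum of the right sides is at most

$$\omega(\varphi^2)+\tfrac54\varepsilon^2-\eta T\Theta+8\eta\varepsilon+5\eta^2+\eta\beta^{-1}(1+T\Theta)+2\eta\varepsilon.$$

Comparing the two bounds gives

$$\eta(1-\beta^{-1})(1+T\Theta)\le\tfrac54\varepsilon^2+13\eta\varepsilon+5\eta^2.$$

Take $\eta=\varepsilon/2$. Since $1+T\Theta\ge1/2$, we get $1-\beta^{-1}\le36\varepsilon$, as required.

For the last inequality in (8), put $L=\log\beta$. If $L\ge2.1$, then $\log\frac1{4\lambda}=L-\log8\ge L/200$. If $L\le2.1$, then by concavity $(2-\lambda)/144=(1-e^{-L})/72\ge L/200$. □

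The next theorem shows that neither the order of the bound nor the range of $\lambda$ can be improved.

**Theorem 4.** *There is an absolute constant $C$ such that the following hold for every $s\ge1$, with $c=2$.*

(a) *If $0<\lambda<2$, some dataset in $\mathbb R^s$ has a strictly stable fixed point with $J\le C\lambda\log(2/\lambda)$. For $\lambda$ below an absolute constant, one can achieve $J\le\lambda\log(2/\lambda)+6\lambda$.*

(b) *If $\lambda\ge2$, there are datasets in $\mathbb R^s$ with strictly stable fixed points for which $J$ is arbitrarily small.*

**Proof.** We construct two concentric clusters on data lying on two spheres.

*Step 1: a scalar problem.* Put $\ell=\lambda/s$. For $K>0$, let $w=\sqrt{2K\ell}$ and

$$\psi(p)=\frac1{p(1-p)}-\frac{2K}{(1+wp)^2},\qquad 0<p<1.$$

The sign of $\psi$ is that of the quadratic $(1+wp)^2-2Kp(1-p)$, whose discriminant is $4K(K-2-2w)$. So there is $K_*=K_*(\ell)$ such that $\psi$ has two simple zeros for $K>K_*$. They merge as $K\downarrow K_*$.

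For $K>K_*$, a primitive $\Psi$ of $\psi$ rises from $-\infty$, falls, and then rises to $+\infty$. We apply Maxwell's equal-area rule. For a level $m$ between the two local extreme values, let $p_1<p_2$ be the outer solutions of $\Psi=m$. The integral $\int_{p_1}^{p_2}(\Psi-m)$ decreases strictly in $m$ from a positive to a negative value. We choose the unique $m$ at which it vanishes.

The resulting $p_1,p_2$ depend continuously on $K$, and the set $\{\psi\le0\}$ lies in $(p_1,p_2)$. Moreover $p_2-p_1\to0$ as $K\downarrow K_*$, because $\Psi$ is strictly increasing at $K=K_*$. Integration by parts gives $\int_{p_1}^{p_2}p\psi=\int_{p_1}^{p_2}(1-p)\psi=0$, that is,

$$\log\frac{1-p_1}{1-p_2}=\int_{p_1}^{p_2}\frac{2Kp\,dp}{(1+wp)^2},\qquad \log\frac{p_2}{p_1}=\int_{p_1}^{p_2}\frac{2K(1-p)\,dp}{(1+wp)^2}. \tag{9}$$

*Step 2: the fixed point.* Let $\xi$ be uniform on $\{\pm1\}^s$ with probability $s/(s+2)$. Otherwise, let it be uniform on the $2s$ coordinate vectors $\pm\sqrt s\,e_j$. Then $\xi$ is symmetric, $|\xi|^2=s$ and $E\xi\xi^T=I$. For symmetric traceless $B$,

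$$E(\xi^TB\xi)^2=\frac{2s}{s+2}\operatorname{tr}B^2.$$

Let $\nu_i$ be the law of $x=\sqrt Y\xi$, where $Y$ is independent of $\xi$, equals $1+w$ with probability $p_i$, and equals $1$ otherwise. Note that $Y=|x|^2/s$. The law $\nu_i$ has mean zero and covariance $\sigma_i^2I$, with $\sigma_i^2=1+wp_i$.

Choose $a$ close to $1/2$ such that $\bar p=ap_1+bp_2$ is rational. Take a dataset with empirical distribution $\mu=a\nu_1+b\nu_2$, and set $u_{1k}=a\nu_1/\mu$ and $u_{2k}=b\nu_2/\mu$. Direct integration gives

$$\beta\log\frac{N_1}{N_2}=\int_{p_1}^{p_2}\frac{2K\,(p-(Y-1)/w)}{(1+wp)^2}\,dp.$$

By (9), this equals $\log(\nu_1/\nu_2)$ on both spheres. Hence $U$ is a fixed point. Its separation is

$$J=\frac{s\,w^2(p_2-p_1)^2}{2\sigma_1^2\sigma_2^2}\le\lambda K(p_2-p_1)^2. \tag{10}$$

*Step 3: stability.* The space $\mathcal P$ is the sum of $\operatorname{span}\{1,Y\}$, the linear forms, and the traceless quadratic forms. These three spaces are orthogonal in $L^2(\omega)$ and for both inner products $\langle\cdot,\cdot\rangle_i$. So we may examine (5) on each of them separately. The inequality $\psi(p_i)>0$ reads

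$$\operatorname{Var}_{\nu_i}Y=w^2p_i(1-p_i)<\ell\sigma_i^4=\beta^{-1}\operatorname{Var}_iY. \tag{11}$$

On $\operatorname{span}\{1,Y\}$, use $1/\omega=b/\nu_1+a/\nu_2$, the Cauchy–Schwarz inequality and (11). They give

$$\omega\big((bg_1+ag_2)^2\big)\le b\nu_1(g_1^2)+a\nu_2(g_2^2)\le b\|g_1\|_1^2+a\|g_2\|_2^2.$$

The second inequality is strict unless both $g_i$ are constant. For constants that are not both zero, the first is strict because $\nu_1\ne\nu_2$. The best constant on this space is therefore less than one.

For a linear form $g$ we have $\nu_i(g^2)=\beta\|g\|_i^2$. For a traceless quadratic form, (11) gives

$$\nu_i(g^2)\le\beta(1+\ell)\frac s{s+2}\|g\|_i^2=\frac{\beta s+2}{s+2}\|g\|_i^2.$$

In both cases $\nu_i(g^2)\le\max(1,\beta)\|g\|_i^2$.

Let $j\in\{1,2\}$ be the degree of the forms, so that $g_i(x)=Y^{j/2}g_i(\xi)$. Put $y=(1+w)^j$ and $S_i=\nu_i(Y^j)=1-p_i+yp_i$. The Cauchy–Schwarz inequality gives

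$$\omega\big((bg_1+ag_2)^2\big)\le\omega(Y^j)\Big(\frac b{S_1}+\frac a{S_2}\Big)\big(b\nu_1(g_1^2)+a\nu_2(g_2^2)\big).$$

Since $Y$ takes two values, a direct computation gives

$$\omega(Y^j)\Big(\frac b{S_1}+\frac a{S_2}\Big)=1-\frac{ab\,y\,(p_2-p_1)^2}{S_1S_2\,\bar p(1-\bar p)}\le1-4ab\,\Gamma,\qquad \Gamma:=\frac{(p_2-p_1)^2}{1+(1+w)^2p_1}.$$

The inequality uses $S_2\le y$ and $\bar p(1-\bar p)\le1/4$. By Theorem 1, $U$ is strictly stable for $a$ close enough to $1/2$, provided that

$$\max(1,\beta)(1-\Gamma)<1. \tag{12}$$

*Step 4: the choice of $K$.* If $\beta\le1$, then (12) always holds. Letting $K\downarrow K_*$ in (10) proves (b).

Next, let $\beta$ be large and take $K=\log\beta+6$. Since $w^2\le4K/\beta$, there is an absolute constant $\beta_0\ge2$ such that $w\le1/K$ for all $\beta\ge\beta_0$. Then $K>K_*$ and $\psi\le0$ on $[1/K,1-1/K]$. Both integrals in (9) are thus at least $(K-2)/(1+1/K)^2\ge K-4$. Hence $p_1$ and $1-p_2$ are at most $e^{4-K}$, and

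$$\beta(1-\Gamma)\le6\beta e^{4-K}=6e^{-2}<1.$$

So (12) holds, and (10) gives $J\le\lambda(\log\beta+6)$.

Finally, let $1<\beta\le\beta_0$. Then $\ell\le2$, so $(1+wp)^2\le2+8Kp^2$. For $K>20$ it follows that $K>K_*$ and that $\psi\le0$ on $[2/K,1/10]$. By (9),

$$\log\frac1{1-p_2}\ge\int_{2/K}^{1/10}\frac{Kp\,dp}{1+4Kp^2},\qquad \log\frac1{p_1}\ge\frac9{10}\int_{2/K}^{1/10}\frac{K\,dp}{1+4Kp^2}.$$

As $K\to\infty$, the first integral diverges and the second is of order $\sqrt K$. Since $w\le2\sqrt K$, we obtain $\Gamma\to1$ uniformly in $\ell\le2$. Fix an absolute constant $K_0$ at which $\Gamma>1-\beta_0^{-2}$ for all such $\ell$.

Because $\Gamma\to0$ as $K\downarrow K_*$, some $K\in(K_*,K_0]$ has $\Gamma=1-\beta^{-2}$. Then (12) holds. As $\Gamma\le2\log\beta$, (10) gives

$$J\le2K_0\big(1+(1+2\sqrt{K_0})^2\big)\,\lambda\log\beta.$$

This proves (a). □

It remains to connect stable fixed points with the output of the algorithm. We follow two standard arguments: Łojasiewicz's inequality as used in [14], and the avoidance of saddle points as in [15].

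**Theorem 5.** *For every dataset that affinely spans $\mathbb R^s$, every $\lambda>0$ and Lebesgue-almost every $U^{(0)}\in M$, one of the following holds.*

(i) *The iteration degenerates: $\min_i\alpha_i^{(t)}\det F_i^{(t)}\to0$.*

(ii) *The iteration converges to a stable fixed point in $M$.*

*In case (ii), every pair of limiting clusters has $O\le1/\kappa$. The clusters are pairwise distinct if $\lambda<\Lambda$, and they satisfy (8) if $\lambda<2$.*

**Proof.** Suppose (i) fails. The $\alpha_i$, $v_i$ and $F_i$ are always bounded, so along a subsequence the $\alpha_i^{-1}$ and $F_i^{-1}$ are bounded too. By (2), the iterates then have an accumulation point $U^*\in M$.

Consider the analytic function

$$\mathcal L(U)=\sum_{i,k}u_{ik}\log\frac{u_{ik}}{\alpha_iN_i(x_k)^\beta}.$$

The parameters (1) minimize this expression for fixed $U$. This has two consequences. First,

$$\mathcal L(U)-\mathcal L(\theta(U))\ge\sum_{i,k}u_{ik}\log\frac{u_{ik}}{\theta(U)_{ik}}\ge\tfrac12|U-\theta(U)|^2.$$

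Second, $\nabla\mathcal L$ is the projection of $\log U-\log\theta(U)$ onto the tangent space of $M$. So $|\nabla\mathcal L(U)|\le C_1|U-\theta(U)|$ near $U^*$.

Łojasiewicz's inequality for analytic functions gives $\vartheta\in(0,1)$ with $|\mathcal L-\mathcal L(U^*)|^{1-\vartheta}\le C_2|\nabla\mathcal L|$ near $U^*$. The numbers $\delta_t=\mathcal L(U^{(t)})-\mathcal L(U^*)$ decrease to zero. Whenever $U^{(t)}$ is near $U^*$, these estimates yield

$$|U^{(t+1)}-U^{(t)}|\le C_3(\delta_t^\vartheta-\delta_{t+1}^\vartheta).$$

The right side telescopes. So the iterates are eventually trapped near $U^*$ and converge to it, and $U^*$ is a fixed point.

Let $M_0\subset M$ consist of the matrices for which each $\log(u_{ik}/u_{ck})$ is a polynomial in $x_k$ of degree at most two. This is a submanifold containing $\theta(M)$. The space $Z_U=\mathcal W_U\mathcal R\mathcal P^c$ has dimension $\dim M_0$ for every $U\in M$, and it is the tangent space of $M_0$ when $U\in M_0$.

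We claim that $\theta'(U)$ is injective on $Z_U$. Suppose $\xi=\mathcal W_U\mathcal Rf$ and $\theta'(U)\xi=0$. By Theorem 1, all rows of $\mathcal R\mathcal R^*\xi$ are equal. The columns of $\xi$ sum to zero, so $\|\mathcal R^*\xi\|^2=\langle\xi,\mathcal R\mathcal R^*\xi\rangle=0$. Then $\langle\mathcal W_U\mathcal Rf,\mathcal Rf\rangle=0$, and hence $\xi=0$.

Thus $\theta:M\to M_0$ is a submersion, and its restriction to $M_0$ is a local diffeomorphism. Under both maps, preimages of null sets are null.

We now use the center-stable manifold theorem [16, Theorem III.7]. If a smooth local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one, then the points whose forward orbits stay in a small neighborhood of it lie in a submanifold of positive codimension. This applies in $M_0$ to every fixed point with $r>1$. Countably many such neighborhoods cover these fixed points. Taking all iterated preimages, we find that only a null set of initial matrices converges to one of them.

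The last assertions follow from Theorems 2 and 3. □

## 4. Examples

The examples below are exact calculations. At the uniform matrix all the $G_i$ coincide, and (6) shows that $r^*$ is the largest eigenvalue of $[G_1(x_k,x_l)]/n$.

**Example 1.** Let the data be $\{\pm1\}^s$. Then

$$G_1(x,x')=1+\beta\sum_jx_jx_j'+\beta\sum_{j<l}x_jx_lx_j'x_l'.$$

The monomials are orthonormal, so $r^*=\max\{1,2/\lambda\}$. The term $2$ in $\Lambda$ is therefore optimal in every dimension.

**Example 2.** Let $N=s+1$ be a power of $4$. Kerdock sets provide $N/2+1$ orthonormal bases of $\mathbb R^N$ such that vectors from different bases have inner product $\pm N^{-1/2}$ [17]. Use one basis as coordinates, and take $m\le N/2$ of the others. After scaling and changes of sign, their vectors have the form $y_k=(1,x_k)$ with $x_k\in\{\pm1\}^s$.

These $n=mN$ points $x_k$ have mean zero and covariance $I$, and

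$$G_1(x_k,x_l)=1+\big((y_k^Ty_l)^2-N\big)/\lambda.$$

The second term is block diagonal, with blocks $(N^2I-N\mathbf 1\mathbf 1^T)/\lambda$. Hence

$$r^*=\max\Big\{1,\frac{(s+1)^2}{n\lambda}\Big\}.$$

For these $n$ and $s$, the value $\Lambda$ in Theorem 2 is thus optimal within a factor $1+1/s$. In particular, EM has $r^*>1$ on every spanning dataset with $n\le s(s+1)/2$, while this example has $r^*=1$ with $n=(s+1)^2/2$.

**Example 3.** For $c=2$, the non-fuzzy index used in [4] is $\mathrm{NFI}=\frac2n\sum_{i,k}u_{ik}^2-1$. It equals $1-4ab\,O$, so Theorem 2 gives

$$\mathrm{NFI}\ge1-r(U)/\kappa.$$

The Sonar dataset in [4] has $n=208$ and $s=60$, so $\Lambda>17$. For $\lambda=2$, considering $\tau\le0.68$ and $\tau\ge0.68$ separately gives $\kappa>4$. On any spanning dataset of this size, every stable two-cluster fixed point of EM therefore has $\mathrm{NFI}>3/4$. This agrees with the nearly crisp output reported in Table 4 of [4].

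## 5. Discussion

### 5.1. Main Results

Theorems 3 and 4 determine $\Delta_s(\lambda)$ up to absolute constants for all $s$ and $\lambda$. They also give the exact leading term as $\lambda\to0$:

$$\Delta_s(\lambda)=\lambda\log(2/\lambda)+O(\lambda),$$

uniformly in $s$. As $\lambda\uparrow2$, the gap closes at a rate proportional to $2-\lambda$.

### 5.2. Discussion of Self-Annealing Property

The eigenvalue $1$ behind the bound $r^*\ge1$ comes from moving weight between identical clusters. That motion does not separate them. Theorem 2 supplies an eigenvalue above one when $\lambda<\Lambda$. For $\lambda<2$, Theorem 3 shows that the instability extends to all fixed points whose clusters are closer than a fixed amount.

For $\lambda\ge2$, and in particular for EM, no such amount exists. The fixed points in Theorem 4(b) attract open sets of initial matrices. By the implicit function theorem they persist under small perturbations of the data, so the repeated points in the construction are inessential.

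### 5.3. Discussion of Parameter Selection

The rule $r^*>1$ proposed in [4] needs an eigenvalue computation and tests only complete coincidence. The rule $\lambda<\Lambda$ needs only $n$ and $s$. It excludes every exact merger, partial or complete, from the limit of almost every nondegenerate run. The rule $\lambda<2$ adds the explicit gap (8).

### 5.4. Discussion of Convergence Rate

At a strictly stable fixed point, (7) bounds the worst-case local rate from below by $\kappa$ times the largest pairwise overlap. This complements the upper bounds for EM in [9].

## 6. Conclusions

We have replaced the inequality $r^*\ge1$ at one point by bounds that hold at all fixed points with positive weights and nonsingular covariances. For $\lambda<2$, the clusters of a stable fixed point are separated by at least a constant times $\lambda\log(2/\lambda)$. This order is optimal in every dimension, and a data-independent gap exists only in this range. For nondegenerate runs, this settles the problem of partial merging raised in [4] whenever $\lambda<\Lambda$.

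Some limits remain. We do not exclude runs in which a weight or a covariance determinant tends to zero. Separation is measured between Gaussians, so two separated clusters may share a center, as they do in Theorem 4. The best constant in (8) near $\lambda=2$ is not determined.
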